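# Heavy Tailed Multiplayer Bandits with Corrupted Rewards: Logarithmic Regret and the Price of Private Coins

Claude

*Autonomous unpublished manuscript*

**Abstract—** Feng, Parada, Jiang, Yi and Chang study $M$ players who must learn a joint action from private heavy-tailed rewards without communicating. They prove logarithmic regret when actions are observed (Problem B), and regret $O(K(T)\log T)$, with $K(T)\to\infty$, when actions are hidden (Problem C). We strengthen both results and allow an adaptive adversary to corrupt the rewards. If the players agree beforehand on a secret random seed, then in Problem C they attain the order of the gap-dependent logarithmic bound for Problem B, even with several optimal arms. An unknown total corruption $C$ adds only $O(C(\log^*C)^3)$. If the players have only private coins, robustness has a price even when no corruption occurs, and we determine its order. With a unique optimal arm, guarding against a budget $G$ costs $\Theta(\log T+G^{1-1/M}\log^{1/M}T)$ in Problem B and $\Theta(\log T+G)$ in Problem C.

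## I. Introduction

In a multi-armed bandit, a learner can evaluate an action only by playing it. In the cooperative multiplayer version, each player controls one coordinate of a joint action, so an experiment needs the participation of the whole team. The players may plan together in advance, but they cannot talk once play begins.

Feng et al. [6] study this model for rewards that have only a moment of order $1+\varepsilon$. Their two theorems concern the settings in which each player receives a private reward. Let $H=\sum_{a:\Delta_a>0}(v/\Delta_a)^{1/\varepsilon}$, where $v$ is the moment bound and $\Delta_a$ is the gap of joint arm $a$.

- In **Problem B**, actions are observed, and the regret is of order $H\log T$ [6, Theorem 2].
- In **Problem C**, actions are hidden, and the regret is $O(K(T)\log T)$ for a chosen function $K\to\infty$ [6, Theorem 3].

Both guarantees require every reward to be a true sample from its arm. We remove this requirement, and we also remove the factor $K(T)$.

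A single learner defends against corruption by exploring at unpredictable times. A team must be unpredictable to the adversary while remaining coordinated. We show that the cost of doing both depends sharply on what the players share.

### A. Related Works

*a) Heavy-Tailed Bandits:* Bubeck, Cesa-Bianchi and Lugosi [2] obtained regret of order $H\log T$ using robust mean estimators. Vakili, Liu and Zhao [17] introduced the deterministic exploration schedules that [6] uses for Problem C. Huang, Dai and Huang [13] handle stochastic and adversarial heavy-tailed rewards with one single-player algorithm.

*b) Information Asymmetric Bandits:* The joint-action model is due to Chang, Jafarnia-Jahromi and Jain [4]. Chang and Lu [5] used observed actions as signals, as we do in Problem B. The closest works to ours are [6] and its later version [7]. The latter has bounds of the same orders, asks whether the extra factor in Problem C is necessary, and proposes adversarial rewards as a further direction. A recent treatment of Bernoulli rewards [16] also uses a diverging schedule in Problem C, and it requires a unique optimal arm. None of these results allows corruption.

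*c) Corrupted Bandits:* We use the corruption model of Lykouris, Mirrokni and Paes Leme [15]. For one player, the cost of an unknown corruption $C$ is additive [11], [18], and $\Omega(C)$ is unavoidable [11]. Multi-agent extensions such as [10], [12] let agents exchange messages and pull arms individually, so joint exploration is not an issue there. In the collision model, Bubeck, Li, Peres and Sellke [3] showed that an adaptive adversary can force linear regret on players who randomize independently.

We borrow several techniques. The gap recursion in Algorithm 1 is adapted from BARBAR [11]. Shared random thresholds appear in [1], [14]. Theorem 4 uses a change of measure in the form given in [9]. The proof of Theorem 7 is in the spirit of the simulation arguments of [8].

### B. Our contribution

Theorem 5 shows that, with a secret seed, Problem C admits regret

$$c_\varepsilon H\log T+O\big(1+C(\log^*C)^3\big).$$

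The algorithm knows neither $T$ nor $C$, and ties are allowed. This improves the rate of [6, Theorem 3] and weakens its assumptions on the rewards.

We then show that the secret is necessary. The table gives the optimal regret on *uncorrupted* rewards among policies that can withstand a budget $G$, for a fixed gap vector with a unique optimum (Corollary 9).

| | Secret seed | Private coins |
|---|---|---|
| Problem B | $\Theta(\log T)$ | $\Theta(\log T+G^{1-1/M}\log^{1/M}T)$ |
| Problem C | $\Theta(\log T)$ | $\Theta(\log T+G)$ |

For Problem B we prove a finite-time bound for every gap vector. Its case $G=0$ is [6, Theorem 2] up to a constant. With ties, the exponent is determined by a fractional covering problem.

Section II defines the model, Section III states the results, and the Appendix contains the proofs.

## II. Preliminary

### A. Heavy Tailed Bandit Problem Definition

Each arm $a$ in a finite set $\mathcal A$ has an unknown reward law $\nu_a$ with mean $\mu_a$. For known $\varepsilon\in(0,1]$ and $v>0$, we assume

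$$\mathbb E_{X\sim\nu_a}|X|^{1+\varepsilon}\le v .$$

This is the condition under which the truncated mean of [2] has the confidence radius used in [6]. It follows, with a larger $v$, from a centered moment bound as stated in [7] together with a bound on the means. We rescale so that $v=1$.

Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a\le2$. If $a_t$ is played in round $t$, the regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$. We assume that some arm is suboptimal, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. For a distribution $x$ on $\mathcal A$, let $\Delta(x)=\sum_u x(u)\Delta_u$. Throughout,

$$q=1+1/\varepsilon,\qquad N=|\mathcal A|,\qquad L=\log(3NT^2),\qquad \Lambda_a=L\Delta_a^{-1/\varepsilon}.$$

The symbol $c_\varepsilon$ denotes a constant that depends only on $\varepsilon$ and may change between occurrences.

### B. Multi-agent Setting with Corruption

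There are $M\ge2$ players, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$ with $|\mathcal A_i|\ge2$. The players agree on an ordering of $\mathcal A$. Round $t$ proceeds as follows.

1. Nature draws a fresh table $X_t=(X^i_{t,a})$, with one row per player and $X^i_{t,a}\sim\nu_a$.
2. The adversary replaces $X_t$ by a table $Y_t$, at cost $\kappa_t=\max_{i,a}|Y^i_{t,a}-X^i_{t,a}|$. It knows the instance and the policy, and it sees $X_t$ and all earlier actions and tables.
3. The players simultaneously choose the coordinates of $a_t$, and player $i$ receives $Y^i_{t,a_t}$. She also sees $a_t$ in Problem B, but not in Problem C.

The adversary has *budget* $C$ if $\sum_t\kappa_t\le C$ almost surely. The model of [6] is the case of independent rows and $C=0$. Our upper bounds allow arbitrary dependence between rows, and our lower bounds use independent rows.

We consider two kinds of randomization.

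- **Secret seed.** The players share independent random variables $\xi_1,\xi_2,\dots$, drawn before play. The adversary learns $\xi_t$ only after round $t$.
- **Private coins.** In each round, each player independently draws her action from a distribution determined by her own past actions and observations.

### C. The Estimator

Let $[y]_z$ denote $y$ clipped to $[-z,z]$. For an accuracy $\delta>0$ and a confidence parameter $\ell>0$, define

$$z(\delta)=(4/\delta)^{1/\varepsilon},\qquad n(\delta,\ell)=\lceil 6\ell z(\delta)/\delta\rceil=\lceil 6\cdot4^{1/\varepsilon}\ell\delta^{-q}\rceil .$$

Consider a block of $W$ rounds. Suppose each round is *flagged* with conditional probability $\pi$, given the past and both current tables, and the same joint arm $a$ is played in all flagged rounds. The quantities $W,\pi,a,\delta,\ell$ may depend on the history before the block. Player $i$'s *estimate at accuracy* $\delta$ is

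$$\hat\mu=\frac1{W\pi}\sum_{t\text{ flagged}}[Y^i_{t,a_t}]_{z(\delta)} .$$

She can compute it without knowing $a$.

**Lemma 1:** Let $C'$ be the corruption spent in the block, and suppose $W\pi\ge n(\delta,\ell)$. Conditionally on the history before the block,

$$\Pr\big(|\hat\mu-\mu_a|>\delta+2C'/W\big)\le3e^{-\ell},\tag{1}$$

$$\mathbb E\big|\hat\mu-\mathbb E_{\nu_a}[X]_{z(\delta)}\big|\le z(\delta)/\sqrt{W\pi}+C/W.\tag{2}$$

## III. Main Results

### A. Problem B

With private coins, the joint action in each round has a product distribution that the adversary can compute. To spread the samples of arm $a$ over a long block, the players must randomize separately. They then also play unintended combinations of their actions. The following quantities measure this cost.

**Definition 2:** For $0<\theta\le1$, let

$$D_a(\theta)=\min\{\Delta(x):x\text{ is a product distribution and }x(a)\ge\theta\}.$$

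For suboptimal $a$ and $G\ge0$, let

$$\Psi_a(G)=\frac{\Lambda_a+G}{\Delta_a}\,D_a\!\left(\frac{\Lambda_a}{\Lambda_a+G}\right).$$

Note that $\Psi_a(0)=\Lambda_a$. The algorithm `mHT-Mix` solves the minimization in $D_a$ with estimated gaps. It retires an arm once no corruption of size $G$ could explain the arm's poor rewards.

**Algorithm 1: `mHT-Mix`** (inputs $T$ and $G$)

Set $\delta_r=2^{1-r/q}$ and $n_r=2^r n(1/48,L)$. Initially every arm is *live* and has level $s_a=0$. Write $d_a=\delta_{s_a}$. In epoch $r=0,1,\dots$:

1. Give every arm the price $f_a=0$ if $s_a=r$, and $f_a=d_a$ otherwise.
2. For each live arm $a$, put $W_a=\max\{n_{s_a},\lfloor n_r/N\rfloor\}$. By a common rule, choose a product distribution $x$ that minimizes $f(x)=\sum_u x(u)f_u$ subject to $x(a)\ge n_{s_a}/W_a$. Play $x$ for $W_a$ rounds. Player 1 flags the rounds in which $a$ is played and forms an estimate $\hat\mu_a$ at accuracy $d_a/96$.
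3. For each live $a$, with maxima taken over live arms, player 1 computes
$$g_a=\max_u(\hat\mu_u-d_u/96)-\hat\mu_a,\qquad \rho_a=d_a/96+4NG/n_r,$$
$$\alpha_a=\max_u(\hat\mu_u-\rho_u)-\hat\mu_a-\rho_a,\qquad \beta_a=\max_u(\hat\mu_u+\rho_u)-\hat\mu_a+\rho_a .$$
4. The new level of each live $a$ is the largest $s\le r+1$ with $\delta_s\ge\min\{g_a,2\}$. If this level is at most $r$ and $\beta_a\le2\alpha_a$, the arm is *retired* and keeps this level forever.
5. Using two of her actions as bits, player 1 announces the name, level and status of each arm that step 4 assigned a level at most $r$. A 1 precedes each record, and a 0 ends the list.

**Theorem 3:** In Problem B, `mHT-Mix` uses only private coins. Against every adversary with budget $C\le G$, it satisfies

$$R_T\le c_\varepsilon\sum_{a:\Delta_a>0}\Big(\Lambda_a+\sum_{k\ge0:\;2^k\Lambda_a\le NG}\Psi_a(2^{-k}G)\Big)+c_\varepsilon N^2C.\tag{3}$$

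If retirement is disabled, then (3) with $G=T$ holds for every $C$.

For $G=0$ the inner sum is empty, and the bound is $c_\varepsilon HL$. In general, the inner sum has logarithmically many terms, each at most $\Psi_a(G)$. The next theorem shows that $\Psi_a(G)$ is necessary.

**Theorem 4:** Fix a gap vector with $\Delta_{\max}\le1/16$ and a suboptimal arm $a$. There are an instance $\nu$ with these gaps and an instance $\nu'$ such that the following holds for all $T$, $G\ge0$ and $\ell\in(0,L]$. Suppose a private-coin policy has regret at most $e^{-\ell}T\Delta_a/8$ on $\nu'$ against every adversary with budget $G$. Then on $\nu$, without corruption,

$$R_T\ge\min\left\{\frac{T\Delta_a}{8},\ \frac{\ell}{L}\cdot\frac{\Psi_a(G)}{8^{q+1}M}\right\}.$$

This holds even if all players see all actions and all received rewards. For $G=0$ it also holds for policies with a seed.

### B. Problem C

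In Problem C a player cannot check that the others joined an experiment. The algorithm `mHT-Audit` is designed so that she does not need to.

Each player $i$ holds a base action $b_i$, and every experiment asks only whether something beats the base $b=(b_1,\dots,b_M)$. If $b$ is optimal, the correct answer is no, whichever players take part. If $b$ is suboptimal, then with high probability all players take part in testing an optimal arm and all see that it is better. Each epoch begins with a cheap test, and only a positive result leads to more expensive ones.

A *window* with parameters $(\delta,\ell)$ consists of $W$ rounds. In each round the seed selects at most one label from $\mathcal A\cup\{0\}$, each with probability $n(\delta,\ell)/W$. Player $i$ plays $a_i$ if the label is an arm $a$ that she currently *supports*, and plays $b_i$ otherwise. For each label $a$, including $0$, she flags the rounds with that label and forms an estimate $\hat\mu^i_a$ at accuracy $\delta$.

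Let $\log^*x$ be the number of natural logarithms needed to bring $x$ to at most 1. Put $h_m=\log^*W_m$ and $W_{m+1}=h_mW_m$. In epoch $m$, write $W=W_m$ and $h=h_m$, and set

$$J=\lceil\log_2h\rceil,\qquad L_0=(2q+2)\log h,\qquad L_k=\min\{e^{L_{k-1}/2},\,2\log W\}.$$

Choose the integer $W_1$, depending only on $N$ and $\varepsilon$, so large that every epoch has $h\ge3$, $L_0\le2\log W$ and $(N+1)\,n(2^{-J},2\log W)\le W$.

**Algorithm 2: `mHT-Audit`**

Start from any base. In epoch $m=1,2,\dots$, with estimates always taken from the latest window:

1. Every player supports every arm.
2. *Screening.* For $j=0,\dots,J$, run a window $(2^{-j},L_0)$. Then draw a fresh uniform $\vartheta\in[4,5]$ from the seed. Player $i$ withdraws her support from each $a$ with $\hat\mu^i_0-\hat\mu^i_a>\vartheta2^{-j}$.
3. Player $i$ is *alert* if and only if $\max_a\hat\mu^i_a-\hat\mu^i_0>4\cdot2^{-J}$.
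4. *Confirmation.* For $k=1,\dots,2h$, run a window $(2^{-J},L_k)$ in which alert players support all arms and the others support none. An alert player stays alert if and only if the inequality in step 3 holds again.
5. Each player who is still alert sets $b_i=a_i$, where $a$ is the first arm with $\hat\mu^i_a\ge\max_{u\in\mathcal A}\hat\mu^i_u-4\cdot2^{-J}$.

**Theorem 5:** In Problem C with a secret seed, for every $T$ and every adversary with any budget $C$, `mHT-Audit` satisfies

$$R_T\le c_\varepsilon H\log T+O\big(1+C(\log^*C)^3\big).\tag{4}$$

The constant in $O(\cdot)$ depends only on $N$, $\varepsilon$ and the gaps. The optimal arm need not be unique.

The same algorithm applies to Problem B and to the common-reward Problem A of [6]. Like [6, Theorem 3], the result is asymptotic. Its additive constant is very large, because the accuracy $2^{-J}$ improves very slowly.

Without a seed, the players can use the deterministic algorithm below. A player who discards an arm helps to sample it for one more phase, which is long enough for the others to discard it too.

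**Algorithm 3: `mHT-Grace`** (inputs $T$ and $G$)

Each player starts with $S^i=\mathcal A$. In phase $r=0,1,\dots$, with $\delta=2^{-r}$:

1. Each $a\in\mathcal A$ receives a block of $n(\delta,L)+\lceil2G/\delta\rceil$ rounds, all flagged.
2. In this block, player $i$ plays $a_i$ if $a\in S^i$ or she removed $a$ in phase $r-1$. Otherwise she plays her coordinate of the first arm in $S^i$. She forms $\hat\mu^i_a$ at accuracy $\delta$.
3. At the end of the phase, she removes each $a\in S^i$ with $\hat\mu^i_a<\max_{u\in S^i}\hat\mu^i_u-12\delta$.

**Theorem 6:** In Problem C, against every adversary with budget $G$, `mHT-Grace` satisfies

$$R_T\le c_\varepsilon N\frac{\Delta_{\max}}{\Delta_{\min}}\big(L\Delta_{\min}^{-1/\varepsilon}+G\big).$$

This algorithm pays for the whole budget even when the adversary is idle. Private coins cannot avoid that cost, because the adversary can simulate a separate team for each player.

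**Theorem 7:** Fix a gap vector with a unique optimal arm and $\Delta_{\max}\le1/16$. There are an instance $\nu$ with these gaps and an instance $\nu'$ such that the following holds for all $T$ and $G$. Suppose a private-coin policy for Problem C has regret less than $T\Delta_{\max}/4$ on $\nu'$ against every adversary with budget $G$. Then on $\nu$, without corruption,

$$R_T\ge\Delta_{\min}\min\left\{\frac{G}{32M^2\Delta_{\max}},\ \frac{T}{8M}\right\}.$$

### C. Comparison of the Problems

**Definition 8:** For a set $S$ of players, let $(a_S,b_{-S})$ be the joint arm that agrees with $a$ on $S$ and with $b$ elsewhere. For suboptimal $a$, let $\tau_a$ be the minimum of $\sum_i y_i$ over optimal arms $b$ and weights $y_i\ge0$ such that

$$\sum_{i\in S}y_i\ge1\quad\text{whenever }(a_S,b_{-S})\text{ is suboptimal.}$$

Let $\tau=\max_a\tau_a$.

We always have $1\le\tau\le M$. If the optimum is unique, then $\tau_a$ is the Hamming distance from $a$ to it, so $\tau=M$.

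Let $G=G(T)\le T^{1-\Omega(1)}$. Call a family of policies, one for each horizon, *$G$-robust* if on each instance its worst regret against adversaries with budget $G$ is at most $T^{1-\Omega(1)}$.

**Corollary 9:** Fix a gap vector with $\Delta_{\max}\le1/16$. Among $G$-robust families, the optimal order of the uncorrupted regret, in the worst case over instances with these gaps, is:

1. $\Theta(\log T)$ with a secret seed, in either problem;
2. $\Theta(\log T+G^{1-1/\tau}\log^{1/\tau}T)$ with private coins in Problem B, if $\tau>1$;
3. $\Theta(\log T+G)$ with private coins in Problem C, if the optimum is unique.

For example, with two players, a unique optimum and $G=\sqrt T$, the three orders are $\log T$, $T^{1/4}\sqrt{\log T}$ and $\sqrt T$.

## IV. Conclusion

With a secret seed, heavy-tailed teams attain logarithmic regret under full information asymmetry and tolerate unknown corruption at an almost linear additive cost. With only private coins, the cost of robustness separates Problems B and C by a power of the budget.

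Several questions remain. We do not know whether the factor $(\log^*C)^3$ in (4) can be removed while keeping its first term. Our bounds do not match in their dependence on $N$ and $M$, and we have not addressed the computation in step 2 of Algorithm 1. For private coins, we leave open the exact order in Problem A, in Problem B when $\tau=1$, and in Problem C with ties.

## Appendix

### A. Proof of Lemma 1

Write $z=z(\delta)$. Let $I_t$ be the indicator that round $t$ is flagged, and let $Z_t=I_t[X^i_{t,a}]_z$. Given the past, $Z_t$ has mean $\pi\,\mathbb E[X]_z$ and second moment at most $\pi z^{1-\varepsilon}$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, for either sign the process

$$\exp\sum_t\big(\pm(Z_t-\pi\,\mathbb E[X]_z)/z-\pi z^{-1-\varepsilon}\big)$$

is a supermartingale. Hence, except with probability $2e^{-\ell}$,

$$\Big|\frac{\sum_t Z_t}{W\pi}-\mathbb E[X]_z\Big|\le z^{-\varepsilon}+\frac{z\ell}{W\pi}.$$

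The clipping bias satisfies $|\mathbb E[X]_z-\mu_a|\le z^{-\varepsilon}$.

Next let $V_t=I_t\,|[Y^i_{t,a}]_z-[X^i_{t,a}]_z|\le I_t\min\{\kappa_t,2z\}$. Since $e^y\le1+2y$ on $[0,1]$, conditioning on the current tables shows that $\exp\sum_t(V_t/(2z)-\pi\kappa_t/z)$ is a supermartingale. Thus $\sum_tV_t\le2\pi C'+2z\ell$, except with probability $e^{-\ell}$.

The total error is at most $2z^{-\varepsilon}+3z\ell/(W\pi)+2C'/W\le\delta+2C'/W$, which proves (1). For (2), note that the martingale differences $Z_t-\pi\,\mathbb E[X]_z$ have variance at most $\pi z^2$, and that $\mathbb E\sum_tV_t\le\pi C$. ∎

### B. Properties of $D_a$

For $0<n\le W$, define $F_a(n,W)=WD_a(n/W)$. This function is homogeneous of degree one, and $\Psi_a(G)=F_a(\Lambda_a,\Lambda_a+G)/\Delta_a$.

**Lemma 10:**

(i) $D_a(\theta)$ is nondecreasing, $D_a(\theta)/\theta$ is nonincreasing, and $D_a(1)=\Delta_a$. Hence $F_a$ is nondecreasing in both arguments, and $\Lambda_a\le\Psi_a(G)\le\Lambda_a+G$.

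(ii) For suboptimal $a$, we have $\Delta_{\min}\theta^{1/\tau_a}/N\le D_a(\theta)\le N\Delta_{\max}\theta^{1/\tau_a}$.

*Proof.* (i) Only the claim about $D_a(\theta)/\theta$ needs proof. Let $\theta<\theta'$, and let $x$ attain $D_a(\theta)$. If $x(a)\ge\theta'$, then $D_a(\theta')=D_a(\theta)$ and the claim follows. Otherwise, move each factor of $x$ linearly toward the point mass at $a_i$ until the product $x'$ has $x'(a)=\theta'$. No ratio $x(u)/x(a)$ increases, so

$$D_a(\theta')/\theta'\le\Delta(x')/x'(a)\le\Delta(x)/x(a)\le D_a(\theta)/\theta.$$

(ii) Let $b$ and $y$ attain $\tau_a$, and put $t=\theta^{1/\tau_a}$. Put each player $i$ in a random set $S$ independently with probability $t^{y_i}$, and play $(a_S,b_{-S})$. Arm $a$ has probability at least $\theta$. Each set $S$ that gives a suboptimal arm has probability at most $t$, and there are $2^M\le N$ sets. This proves the upper bound.

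Conversely, let $x$ be a product distribution with $x(a)\ge\theta$, and let $b_i$ be a most likely action under $x_i$. If $b$ is suboptimal, then $\Delta(x)\ge\Delta_{\min}/N$. Otherwise, put $y_i=-\log x_i(a_i)$, and let $w$ be the least value of $\sum_{i\in S}y_i$ over sets $S$ for which $(a_S,b_{-S})$ is suboptimal. If $w>0$, then $y/w$ is feasible in Definition 8. So in all cases $w\le\log(1/\theta)/\tau_a$. The minimizing set gives a suboptimal arm of probability at least $e^{-w}/N$. ∎

### C. Proof of Theorem 3

We use the bounds

$$n_r\ge n(\delta_r/96,L),\qquad 192L\delta_r^{-q}\le n_r\le c_\varepsilon L\delta_r^{-q},\qquad n_r/(2N)\le W_a\le n_r.$$

The sequence $n_r\delta_r$ is at least $L$ and grows geometrically with ratio at least $\sqrt2$.

Let $C_r$ be the corruption spent in epoch $r$, and define

$$e_r=4NC_r/n_r,\qquad E_0=0,\qquad E_{r+1}=E_r/4+12e_r.$$

Then $n_{r+1}E_{r+1}=n_rE_r/2+96NC_r$, so

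$$\sum_r n_rE_r\le192NC.\tag{5}$$

By (1) and a union bound over starting rounds, with probability at least $1-1/T$ every block completed by round $T$ satisfies

$$|\hat\mu_a-\mu_a|\le d_a/96+e_r\le\rho_a .$$

We have $R_T=\mathbb E\sum_t\Delta(x_t)$, where $x_t$ is the conditional law of $a_t$. The failure event contributes at most 2. We bound the sum on its complement.

**Step 1: Gap estimates.** We claim that the following hold at the start of epoch $r$. All optimal arms are live. Every retired arm has $\Delta_a/2\le d_a\le4\Delta_a$. Every live arm has

$$d_a\le\max\{\delta_r,6\Delta_a,E_r\},\qquad \Delta_a\le2d_a+E_r.\tag{6}$$

The claim holds for $r=0$. Assume it for $r$, and let $b$ be optimal. For live $a$,

$$\Delta_a-(2d_b+d_a)/96-2e_r\le g_a\le\Delta_a+d_a/96+2e_r .$$

The new value $d_a'$ satisfies $\max\{\delta_{r+1},\min\{g_a,2\}\}\le d_a'\le\max\{\delta_{r+1},2g_a\}$.

Since $2g_a\le\max\{6\Delta_a,d_a/16,12e_r\}$, the first inequality of (6) holds for $r+1$. The lower bound on $g_a$ and (6) give

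$$\tfrac{15}{16}\Delta_a\le g_a+(\delta_r+E_r)/32+2e_r\le g_a+\delta_{r+1}/16+E_{r+1}/6 .$$

This yields the second inequality if $g_a\le2$. If $g_a>2$, then $d_a'=2\ge\Delta_a$.

Both $\Delta_a$ and $g_a$ lie in $[\alpha_a,\beta_a]$, and $\beta_a\ge2\rho_a>0$. A newly retired arm therefore has $\Delta_a\ge\alpha_a>0$ and $\Delta_a/2\le g_a\le2\Delta_a$. It also has $d_a'>\delta_{r+1}$, so $\Delta_a/2\le d_a'\le4\Delta_a$. This proves the claim.

**Step 2: Retirement.** By (6), both $\max_u(\hat\mu_u+\rho_u)-\mu^*$ and $\mu^*-\max_u(\hat\mu_u-\rho_u)$ are at most $(\delta_r+E_r)/48+8NG/n_r$. Adding $2\rho_a$ gives

$$\beta_a-\alpha_a\le(\delta_r+E_r)/16+\Delta_a/8+24NG/n_r .$$

Suppose that

$$\delta_r\le\Delta_a/2,\qquad E_r\le\Delta_a,\qquad n_r\ge96NG/\Delta_a.\tag{7}$$

Then $\beta_a-\alpha_a\le\Delta_a/2$. Hence $\alpha_a\ge\Delta_a/2$, $\beta_a\le2\alpha_a$ and $\min\{g_a,2\}>\delta_{r+1}$. So a live arm satisfying (7) is retired in epoch $r$.

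**Step 3: Cost of an epoch.** Let $\gamma_r=\max\{\Delta_u:\Delta_u\le4\delta_r\}$. By Step 1, every arm $u$ satisfies

$$f_u\le6\Delta_u+E_r,\qquad \Delta_u\le2f_u+2E_r+\gamma_r .$$

For the second inequality when $s_u=r$, note that $\Delta_u\le2\delta_r+E_r\le\max\{4\delta_r,2E_r\}$.

Compare the distribution $x$ chosen for $a$ with a minimizer in the definition of $D_a$. This gives

$$\Delta(x)\le12D_a(n_{s_a}/W_a)+4E_r+\gamma_r .$$

If $W_a=n_{s_a}$, the block costs exactly $F_a(n_{s_a},W_a)$. The remaining blocks have total length at most $n_r$. So the blocks of epoch $r$ cost at most

$$12\sum_{a\text{ live}}F_a(n_{s_a},W_a)+4n_rE_r+n_r\gamma_r ,$$

where $F_a=0$ for optimal $a$. Moreover,

$$\sum_r n_r\gamma_r\le\sum_{u:\Delta_u>0}\Delta_u\sum_{r:\,\delta_r\ge\Delta_u/4}n_r\le c_\varepsilon HL .$$

An arm attaining the maximum in the definition of $g_a$ moves to level $r+1$. Hence each epoch $r$ lasts at least $n_r$ rounds, and every epoch $r\ge1$ that starts by round $T$ has $n_r\le2T$. It follows that each record has $O(L)$ bits, and that there are $O(L)$ end-of-list bits in total, with absolute constants. Each bit costs at most 2.

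If an optimal arm is announced in epoch $r$, then (6) gives $E_{r+1}>\delta_{r+1}$, so $L\le n_{r+1}E_{r+1}$. By (5), these records cost $O(N^2C)$ in total. It remains to bound, for each suboptimal $a$, the sum of

$$Q_r=F_a(n_{s_a},W_a)+L$$

over the epochs in which $a$ is live.

**Step 4: Summation.** We always have $Q_r\le n_r(\Delta_a+\delta_r)$. There are three kinds of epochs.

If $\delta_r>\Delta_a/4$, then $Q_r\le5n_r\delta_r$. These terms sum to at most $c_\varepsilon\Lambda_a$.

If $\delta_r\le\Delta_a/4<E_r$, then $Q_r\le5n_rE_r$. By (5), these terms sum to at most $960NC$.

Finally, suppose $\delta_r,E_r\le\Delta_a/4$. Then $r\ge1$, $\delta_{r-1}\le\Delta_a/2$ and $E_{r-1}\le4E_r\le\Delta_a$. Since $a$ is still live, the last condition of (7) failed in epoch $r-1$. Thus

$$n_r\le192NG/\Delta_a.\tag{8}$$

Let $r+k$ be the last epoch of this third kind. Applying (8) to that epoch gives $n_r/N\le192\cdot2^{-k}G/\Delta_a$. Since $n_r\ge192\Lambda_a/\Delta_a$, we obtain $2^k\Lambda_a\le NG$. By (6), $d_a\ge\Delta_a/4$, so $n_{s_a}\le c_\varepsilon\Lambda_a/\Delta_a$. Therefore $W_a\le c_\varepsilon(\Lambda_a+2^{-k}G)/\Delta_a$. Lemma 10(i), homogeneity and $L\le c_\varepsilon\Lambda_a$ now give $Q_r\le c_\varepsilon\Psi_a(2^{-k}G)$.

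Summing over epochs and arms proves (3). If retirement is disabled, the proof of (6) does not use $C\le G$, and (8) with $G=T$ follows from $n_r\le2T$. ∎

### D. Proof of Theorem 4

**The instances.** Write $\Delta=\Delta_a$, $\eta=(8\Delta)^q\le1/4$ and $z=2\Delta/\eta\ge8\Delta$. In both instances, each arm $u\ne a$ pays $-\Delta_u$ deterministically. Arm $a$ pays either $3\Delta$ or $3\Delta-z$, and we call the second outcome a *spike*.

A spike has probability $2\eta$ under $\nu$ and $\eta$ under $\nu'$. The mean of $a$ is therefore $-\Delta$ under $\nu$ and $\Delta$ under $\nu'$. The moment condition holds because

$$(3\Delta)^{1+\varepsilon}+2\eta z^{1+\varepsilon}\le3/16+2\cdot4^{-1-\varepsilon}<1.$$

Put $\theta=1$ if $G\le\Lambda_a$, and $\theta=\Lambda_a/(\Lambda_a+G)$ otherwise. Let $D=D_a(\theta)$, and let $R$ be the uncorrupted regret on $\nu$.

Given all past actions and received rewards, $a_t$ has a product law $x_t$. Call round $t$ *loud* if $x_t(a)>\theta$, and *quiet* otherwise. By Lemma 10(i), $\Delta(x_t)\ge D$ in loud rounds and $\Delta(x_t)\ge x_t(a)D/\theta$ in quiet rounds. So under $\nu$,

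$$\mathbb E[\#\text{ loud rounds}]\le R/D,\qquad \mathbb E[\#\text{ quiet plays of }a]\le\theta R/D.\tag{9}$$

**The attack.** On $\nu'$, first consider an adversary with no budget limit. In each loud round, it independently turns each non-spike entry of column $a$ into a *marked* spike with probability $\eta/(1-\eta)$. On $\nu$, for the analysis only, mark each spike in a loud round independently with probability $1/2$. In loud rounds, column $a$ and its marks have the same law in the two experiments.

Let the transcript consist of the actions, the received rewards, and column $a$ with its marks in loud rounds. Let $P$ be its law on $\nu$, and $P'$ its law on the attacked $\nu'$. The conditional laws differ only at quiet plays of $a$. Since $\mathrm{kl}(2\eta,\eta)\le\eta/(1-\eta)\le2\eta$, the chain rule and (9) give

$$\mathrm{KL}(P\|P')\le2M\eta\theta R/D .$$

Let $\Gamma$ be $z$ times the number of rounds that contain a mark. Under $P'$ this is the cost of the attack. By (9), $\mathbb E_P\Gamma\le2M\Delta R/D$. If $\theta=1$, then $\Gamma=0$.

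**Change of measure.** Let $\mathcal E$ be the event that $\Gamma\le G$ and $a$ is played at most $T/2$ times. Suppose that $R\le T\Delta/8$, and that either $\theta=1$ or $R\le DG/(8M\Delta)$. Markov's inequality then gives $P(\mathcal E)\ge1/2$.

Now stop the attack permanently just before its cost would exceed $G$. The stopped attack has budget $G$ and agrees with the unlimited attack on $\mathcal E$. Under $\nu'$, every arm other than $a$ has gap at least $\Delta$. The hypothesis therefore gives $P'(\mathcal E)\le e^{-\ell}/4$. By data processing,

$$\mathrm{KL}(P\|P')\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2\ge\ell/2 .$$

Hence $R\ge\ell D/(4M\eta\theta)$.

To finish, note that $1/\eta=\Lambda_a/(8^qL\Delta)$. If $\theta<1$, then $\Lambda_aD/(\Delta\theta)=\Psi_a(G)$. If $\theta=1$, this quantity equals $\Lambda_a\ge\Psi_a(G)/2$. In both cases $R\ge\ell\,\Psi_a(G)/(8^{q+1}ML)$.

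In the cases excluded above, either $R>T\Delta/8$, or $G>\Lambda_a$ and $R>DG/(8M\Delta)\ge\Psi_a(G)/(16M)$. The stated bound holds in these cases too.

For $G=0$ there are no loud rounds, and (9) uses only $\Delta(x)\ge x(a)\Delta$. This holds for every distribution $x$, so the argument also covers policies with a seed. ∎

### E. Proof of Theorem 5

In this proof, implied constants depend only on $N$, $\varepsilon$ and the gaps. We bound the regret up to the end of the epoch that contains round $T$.

The choice of $W_1$ gives $h_m^3\le W_m$. It follows that $h_{m+1}\le h_m+1$ and $W_{m+2}\le W_m^2$. Epoch $m$ has at most $4h_m$ windows, so its length is at most $w_m=4h_mW_m$. Note that $w_{m+1}=h_{m+1}w_m$.

**Step 1: Early epochs.** Let $m_0$ be a sufficiently large constant, independent of $C$ and $T$. In particular, we require $9\cdot2^{-J}<\Delta_{\min}$ from epoch $m_0$ on. Let $m_1$ be the first $m\ge m_0$ with $W_m\ge4Ch_m$. This inequality then holds in all later epochs, because $h_{m+1}\le h_m^2$.

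If $m_1>m_0$, then in epoch $m_1-1$ we have $h^3\le W<4Ch$. Thus $C>2$ and $W<(4C)^{3/2}$, so $h=O(\log^*C)$ and $w_{m_1}=O(Ch^3)$. Whether or not $m_1>m_0$, we conclude that

$$\sum_{m\le m_1}w_m=O\big(1+C(\log^*C)^3\big).\tag{10}$$

From now on let $m\ge m_1$, so that $2C/W\le1/(2h)\le2^{-J}$. Within a window, the joint arm played under each label is fixed. Under label $0$ it is $b$. Under label $a$ it is $(a_S,b_{-S})$, where $S$ is the set of players who support $a$.

Call a window $(\delta,\ell)$ *accurate* if every player's estimate for every label is within $2\delta$ of the mean of the arm played under that label. By (1), given the past, a window is inaccurate with probability $O(e^{-\ell})$.

We have $e^{y/2}\ge2y$ for $y\ge6$, and $L_0\ge6\log3>6$. So the $L_k$ are nondecreasing and $L_{k+2}\ge\min\{e^{L_k},2\log W\}$. By the definition of $\log^*$, it follows that $L_{2h}=2\log W$.

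**Step 2: The base is rarely suboptimal.** Suppose $b$ is suboptimal and every window of the epoch is accurate. No player withdraws support from an optimal arm $a$, since $\hat\mu^i_0-\hat\mu^i_a\le4\cdot2^{-j}$ in each screening window. In the last screening window, every player has

$$\hat\mu^i_a-\hat\mu^i_0\ge\Delta_{\min}-4\cdot2^{-J}>4\cdot2^{-J}.$$

So all players become alert, and by the same inequality they all stay alert. Because $8\cdot2^{-J}<\Delta_{\min}$, the arms that pass the test in step 5 are exactly the optimal arms, for every player. The next base is therefore the first optimal arm. Some window of the epoch is inaccurate with probability $O(he^{-L_0})=O(h^{-5})$.

Suppose instead that $b$ is optimal. Then no label has a larger mean than label $0$, whatever the supports are. So nobody is alert after an accurate window. The base can change only if the last window is inaccurate, which has probability $O(W^{-2})$.

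Let $p_m$ be the probability that the base of epoch $m$ is suboptimal. We have shown that $p_{m+1}\le O(h_m^{-5})p_m+O(W_m^{-2})$. For large $m_0$ this gives

$$p_{m+1}w_{m+1}\le\tfrac12p_mw_m+O(h_m^2/W_m).$$

The last terms are summable, so

$$\sum_{m\ge m_1}p_mw_m\le2w_{m_1}+O(1).\tag{11}$$

**Step 3: Confirmation with an optimal base.** Condition on an optimal base at the start of the epoch. Define the *cost* of a window as its expected regret given the history before it. This equals $n(\delta,\ell)$ times the sum of the gaps of the arms played under its labels, so it is $O(\ell\delta^{-q})$.

Confirmation window $k$ has positive cost only if the preceding window was inaccurate. Its expected cost is therefore

$$O(e^{-L_{k-1}}h^qL_k)=O(h^qe^{-L_0/2})=O(1/h).$$

The $2h$ confirmation windows cost $O(1)$ in expectation.

**Step 4: Screening with an optimal base.** The screening windows always cost $O(h^qL_0)$ in total. One of them is inaccurate with probability $O(h^{-2q-1})$, so this event contributes $O(1)$.

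Suppose they are all accurate, and let $j^*$ be the least $j$ with $9\cdot2^{-j}<\Delta_{\min}$. Consider a label $a$ in a window $j\ge j^*$. If the arm played under it is suboptimal, then every player withdraws, and $b$ is played under that label afterwards. If the arm is optimal, nobody withdraws. So the windows after $j^*$ cost nothing, and screening costs $O(L_0)$.

Say that a *split* occurs if two players obtain different outcomes from the withdrawal test, for some label in some window $j\le j^*$. If there is no split, then through window $j^*$ each arm is supported by everyone or by no one. A suboptimal arm $a$ then loses its support no later than the first window with $9\cdot2^{-j}<\Delta_a$. So screening costs at most

$$\sum_{a:\Delta_a>0}\Delta_a\sum_{j:\,2^{-j}\ge\Delta_a/18}n(2^{-j},L_0)\le c_\varepsilon HL_0 .$$

We now bound the probability of a split, without conditioning on accuracy. The clipped mean in (2) is the same for all players. Hence, for $j\le j^*$, the statistics $\hat\mu^i_0-\hat\mu^i_a$ of any two players differ by $O(L_0^{-1/2}+1/h)$ in expected absolute value. The threshold is independent of these statistics and uniform on an interval of length $2^{-j}\ge2^{-j^*}$. So a split has probability $O(L_0^{-1/2}+1/h)$.

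This probability tends to zero as $m$ grows, uniformly in $C$. For large $m_0$, an epoch with an optimal base therefore has expected regret at most $c_\varepsilon H\log h_m$.

**Step 5: Summation.** If round $T$ lies in epoch $m\ge2$, then $W_{m-1}\le T$ and

$$\sum_{m'\le m}\log h_{m'}\le\log W_{m+1}\le2\log T .$$

Together with (10) and (11), this proves (4). ∎

### F. Proof of Theorem 6

One fixed joint arm is played throughout each block. By (1), with probability at least $1-1/T$, every estimate in every phase $r$ is within $2\cdot2^{-r}$ of the mean of the arm actually played. We work on this event.

We show by induction that in each phase, every arm in $\bigcup_iS^i$ is played in its own block. This holds in phase 0. If it holds through phase $r$, then:

- an arm removed by any player in phase $r'\le r$ has gap greater than $8\cdot2^{-r'}$, so no optimal arm has been removed;
- every arm with gap greater than $16\cdot2^{-r}$ has been removed by all players by the end of phase $r$.

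An arm that anyone removed before phase $r$ has gap greater than $16\cdot2^{-r}$, so it belongs to no $S^i$ in phase $r+1$. Therefore, if an arm belongs to some $S^i$ in phase $r+1$, every player either still holds it or removed it in phase $r$. All players then play it in its block, which completes the induction.

Let $r^*$ be the least $r$ with $16\cdot2^{-r}<\Delta_{\min}$. After phase $r^*$, every $S^i$ is the set of optimal arms. From phase $r^*+2$ on, only optimal arms are played. The earlier phases last at most $c_\varepsilon N(L\Delta_{\min}^{-q}+G/\Delta_{\min})$ rounds, each costing at most $\Delta_{\max}$. The failure event adds at most $\Delta_{\max}$. ∎

### G. Proof of Theorem 7

**The instances.** All rewards lie in $\{-1,1\}$. Under $\nu$, arm $u$ has mean $\mu_u=-\Delta_u$. Let $b$ be the optimal arm, and choose an arm $a$ that differs from $b$ in at least two coordinates. The instance $\nu'$ has the same means, except that $\mu'_a=\Delta_{\max}$. In particular, the instances agree on every arm $(k,b_{-i})$ with $k\in\mathcal A_i$.

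Let $Z$ be the expected number of rounds with $a_t\ne b$ in the uncorrupted run on $\nu$. The regret of that run is at least $\Delta_{\min}Z$. We may assume $G>0$. Suppose, for a contradiction, that

$$Z\le\min\{G/(32M^2\Delta_{\max}),\ T/(8M)\}.\tag{12}$$

**The attack.** On $\nu'$, first allow an unlimited budget. For each real player $i$, the adversary runs simulated copies of the other $M-1$ players with fresh coins. In round $t$ it draws their joint action $V^i_t$. It also computes the product law $x_t^{-i}$ of the actions of the other *real* players. For $k\in\mathcal A_i$, define

$$s_i(k)=\mu_{(k,V_t^i)},\qquad r_i(k)=\sum_{u_{-i}}x_t^{-i}(u_{-i})\,\mu'_{(k,u_{-i})},\qquad \lambda_{t,i}=2\max_k|s_i(k)-r_i(k)| .$$

Then $\lambda_{t,i}\le4\Delta_{\max}\le1$. Since the instances agree on the arms $(k,b_{-i})$, we also have

$$\lambda_{t,i}\le4\Delta_{\max}\big(\mathbf 1\{V^i_t\ne b_{-i}\}+1-x_t^{-i}(b_{-i})\big).\tag{13}$$

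With probability $\lambda_{t,i}$, the adversary overwrites row $i$. It replaces each entry whose $i$-th coordinate is $k$ by a fresh $\pm1$ variable with mean

$$r_i(k)+\frac{s_i(k)-r_i(k)}{\lambda_{t,i}}\in[-1,1].$$

After the round, it sees the action $k$ of the real player $i$. It gives her simulated teammates independent rewards from $\nu_{(k,V^i_t)}$.

**Each player sees a run on $\nu$.** Given the past of all real and simulated players, their current actions are independent and follow their respective policies. Condition further on the current simulated actions and on the action $k$ of the real player $i$. Her reward is $\pm1$-valued with mean

$$(1-\lambda_{t,i})r_i(k)+\lambda_{t,i}r_i(k)+s_i(k)-r_i(k)=s_i(k).$$

So it has law $\nu_{(k,V_t^i)}$. By induction on $t$, the real player $i$ and her simulated teammates have exactly the joint law of the uncorrupted run on $\nu$.

**Conclusion.** Each real player $j$ therefore leaves $b_j$ in at most $Z$ rounds in expectation. Likewise, $V_t^i\ne b_{-i}$ in at most $Z$ rounds in expectation. By (13), $\mathbb E\sum_t\lambda_{t,i}\le4M\Delta_{\max}Z$.

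An overwrite costs at most 2, so by (12) the expected cost of the attack is at most $8M^2\Delta_{\max}Z\le G/4$. The real team leaves $b$ in at most $MZ\le T/8$ rounds in expectation. By Markov's inequality, with probability at least $1/2$ the attack costs at most $G$ and the team plays $b$ at least $T/2$ times.

Stop the attack permanently just before its cost would exceed $G$. This does not change the run on that event. Arm $b$ has gap $\Delta_{\max}$ under $\nu'$, so the stopped attack has budget $G$ and forces regret at least $T\Delta_{\max}/4$. This contradicts the hypothesis. ∎

### H. Proof of Corollary 9

For fixed gaps, Lemma 10(ii) gives

$$\Psi_a(G)=\Theta\big((L+G)^{1-1/\tau_a}L^{1/\tau_a}\big).$$

For large $T$, a $G$-robust family satisfies the hypothesis of Theorem 4 with some $\ell=\Theta(\log T)$. In the setting of the third claim, it also satisfies the hypothesis of Theorem 7. Theorem 4 with budget zero gives $\Omega(\log T)$ in all three claims. Theorem 4 for an arm with $\tau_a=\tau$ gives the second lower bound, and Theorem 7 completes the third.

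For the upper bounds, apply Theorems 5, 3 and 6, respectively, without corruption. Each term of the inner sum in (3) has $L=O(2^{-k}G)$, so it is

$$O\big((2^{-k}G)^{1-1/\tau}L^{1/\tau}\big).$$

These terms decay geometrically when $\tau>1$. The same three theorems with $C=G$ show that the algorithms are $G$-robust. ∎
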